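# The Price of an Adversarial Nature in Multiplayer Latent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multiplayer latent bandit, nature presents one of $B$ states in each round, each state belongs to one of $C$ known clusters, and $M$ players choose a joint action. We ask whether an adversarial nature is harder to play against than a stochastic one. When rewards are private and actions are hidden (Problem C), it is. Against an adversarial nature, the minimax regret over $T$ rounds is $\Theta(\min\{T,\sqrt{BCT\log M}\})$ for all $C,M\ge2$. Against uniformly random states and two clusters, it is $O(\sqrt{BT\log\log\log M})$ once $B$ and $T/B$ exceed a power of $\log M$. A matching lower bound for $T\le\sqrt M$ shows that the triple logarithm cannot be removed.

## 1 Introduction

In the latent bandit problem of Maillard & Mannor (2014), a learner sees which state has arrived but not which of several known reward tables governs it. The paper *Adversarially Robust Latent Bandits in Multiplayer Asymmetric Settings*, cited below as ARLB, replaces the learner by a team and lets an adversary choose the states. Its algorithms keep separate statistics for each state, and their guarantees do not depend on the order of arrivals.

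This suggests that the order is irrelevant. With a common reward that is true up to constants: the team acts as one learner, and standard bandit bounds give regret of order $\sqrt{BCT}$ under both natures. With private rewards and hidden actions, however, the players must also agree on what they have learned. Interleaved states let them settle many disagreements together. An adversary can prevent this by presenting the states one after another.

The effect appears in the dependence on the number of players. In an unstructured team bandit it is masked by the exponential number of joint actions. In a latent bandit there are at most $C$ candidate optima, however large the team is.

**Our contribution** Section 3.1 determines the minimax regret of Problem C against an adversarial nature, up to an absolute constant. The upper bound $O(\sqrt{BCT\log M})$ replaces ARLB's gap-dependent bound $O(BC\log T/\Delta_{\min}^2+BCM)$ and gives the gap-free guarantee requested there. Section 3.2 shows that, for two clusters, random arrivals reduce $\log M$ to $\log\log\log M$, and that this is tight. Where both stochastic bounds apply, an adversarial nature multiplies the minimax regret by
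$$\Theta\Big(\sqrt{\log M/\log\log\log M}\Big).$$
We know of no earlier result that separates the two natures or determines either dependence on $M$.

**Related Works** **Latent Bandits:** Known reward tables were studied for one learner by Maillard & Mannor (2014) and Hong et al. (2020). ARLB is the closest work, and we use its model.

**Multiplayer Bandits:** The information structures come from Chang et al. (2022) and Chang & Lu (2023). Recent algorithms for Problem C explore on a pre-agreed schedule (Nguyen et al., 2026; Xu et al., 2026). In Xu et al., a $\log M$ term enters the upper bounds through a union bound. Shared random thresholds are used for coordination by Bubeck & Budzinski (2020) and Parada et al. (2026). Finding a usable arm and then signalling on it is an idea of Huang et al. (2022) in the collision model.

**Agreement under Noise:** Our agreement step adapts the common-coin method of Rabin (1983), and our tournaments follow Falahatgar et al. (2017). Logarithmic overheads for many noisy listeners, and savings from coding across messages, are known in beeping and radio networks (Ashkenazi et al., 2019; Censor-Hillel et al., 2017). Those models have an audible sender, whereas here no single player need be audible. We also use hashing with side information (Slepian & Wolf, 1973) and random isolation (Valiant & Vazirani, 1986). The stochastic lower bound draws on the theory of common randomness (Ahlswede & Csiszár, 1998; Mossel et al., 2006).

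## 2 Preliminary

### 2.1 Multiplayer latent bandits

There are $M\ge2$ players with $K$ actions each. A *family* consists of $C\ge2$ known mean functions $\mu_c:[K]^M\to[0,1]$, and $\star_c$ is a maximizer of $\mu_c$. Each state $b\in[B]$ has a fixed unknown cluster $c_b$.

In round $t$ everyone sees the state $b_t$, and the players choose a joint action $\boldsymbol a_t$. In **Problem C**, each player observes only $\mu_{c_{b_t}}(\boldsymbol a_t)$ plus its own independent standard Gaussian noise. The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\big(\max\mu_{c_{b_t}}-\mu_{c_{b_t}}(\boldsymbol a_t)\big).$$
Before play, the players agree on a strategy and on shared random numbers. They also have private random numbers.

### 2.2 The two natures

An **adversarial nature** chooses $b_t$ knowing the clusters and the whole past, but not random numbers that are still unused. A **stochastic nature** draws the states independently and uniformly.

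For a given family, the minimax regret is the infimum over strategies of the worst regret over cluster assignments and permitted natures. We write $\mathcal R_T^{\rm adv}$ and $\mathcal R_T^{\rm sto}$ for its supremum over $K$ and over families.

## 3 Main Results

### 3.1 Adversarial Nature

**Intuition:** Two joint actions with different means form a channel, which we call a *line*. Each player plays its coordinate of one or the other according to its opinion. It then updates that opinion by comparing its average reward with a shared random threshold. Whatever the mixed action earns, the threshold is probably far from that value, so everyone reaches the same opinion. Unanimity then persists.

The players first find a line whose two means differ by a constant fraction of the range of the rewards. They then use it to referee knockout tournaments. Each state is handled separately, in epochs of $n=1,2,4,\dots$ visits.

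---
**Algorithm 1** `Multiple-K-Knockout` (one epoch; details in Appendix B)

1. Set $\epsilon_j=2^j\sqrt{C\log M/n}$.
2. For decreasing $j$, hold one tournament among the clusters' best arms and one among their worst arms. Stop at the first $j=k$ at which the two winners are agreed to differ by order $\epsilon_k$. They form the line.
3. If no line has been found after $j=0$, play $\star_1$ for the rest of the epoch.
4. Otherwise start from the list $\star_1,\dots,\star_C$. For $j=k,\dots,0$, hold a tournament on the list at accuracy $\epsilon_j$, then replace each entry by the winner of a match between it and the champion.
5. Play the first entry for the rest of the epoch.
---

All proofs are in the Appendix.

**Theorem 1** *For every family and every adversarial nature, `Multiple-K-Knockout` satisfies $\mathcal R_T=O(\sqrt{BCT\log M})$. This also holds for 1-sub-Gaussian noise.*

**Theorem 2** *For all $B,T\ge1$ and $C,M\ge2$,*
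$$\mathcal R_T^{\rm adv}=\Omega\big(\min\{T,\sqrt{BCT\log M}\}\big).$$
*The bound holds with $K=C$ and an order of states announced in advance.*

#### 3.1.1 Example

Let cluster $c$ pay $\Delta$ if every player chooses action $c$, and $0$ otherwise. Nature presents each state for $T/B$ consecutive rounds. To collect much reward, the players must bring their individual error probabilities down to about $1/M$ before the state disappears. This is the instance behind Theorem 2.

### 3.2 Stochastic Nature

A strategy that treats states separately still pays the factor $\sqrt{\log M}$ under a stochastic nature, by the single-state case of Theorem 2. To do better, it must use the rewards of some states to discuss others.

**Intuition:** The team only needs to agree on some assignment that is correct for most states. Each player takes its private estimate as a candidate. Shared random weights give one candidate a constant-factor lead, which leaves a faint trace in the rewards. Players drop their candidates unless their own observations strongly confirm them. Few survive, but the logarithm of the lead doubles. After $O(\log\log M)$ repetitions, everyone can hear the leading candidate.

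Every overhead in this process is a power of $\log\log M$. It therefore suffices to start from an error rate that is an inverse power of $\log\log M$, which multiplies the sampling cost by $\log\log\log M$.

---
**Algorithm 2** `Multiple-K-Amplify` (one group of states; details in Appendix D)

1. Each player privately estimates every state's cluster.
2. For each block of states, produce proposals by isolation and amplification.
3. Poll the team on which proposals can be decoded.
4. Broadcast one hash of the accepted proposals, decode it, and commit.
---

**Theorem 3** *Let $C=2$, let $M$ exceed an absolute constant, and suppose $\min\{B,T/B\}\ge(\log M)^{400}$. For every family, `Multiple-K-Amplify` satisfies $\mathcal R_T=O(\sqrt{BT\log\log\log M})$ against the stochastic nature.*

**Theorem 4** *Let $C=2$, let $M$ exceed an absolute constant, and suppose $B\log\log\log M\le T\le\sqrt M$. Then*
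$$\mathcal R_T^{\rm sto}=\Omega\big(\sqrt{BT\log\log\log M}\big).$$

We have not optimized constants, and we do not claim that Algorithm 2 is computationally efficient.

#### 3.2.1 Example

In Example 3.1.1 a single deviation is audible. For Theorem 4 we instead make the reward roughly proportional to $\log\log(1/x)$, where $x$ is the fraction of players choosing the wrong action. Even squaring $x$ then changes the reward by only about a $1/\log\log M$ fraction of its range.

## 4 Conclusion

With private rewards and hidden actions, the order of nature's actions changes the minimax rate. An adversary makes the team pay for agreement once per state, while random arrivals let the states share almost all of that cost.

Our adversarial bounds match for all parameters. The stochastic upper bound is proved for two clusters, Gaussian noise and uniform arrivals, and its lower bound needs $T\le\sqrt M$. Removing these restrictions, and the use of shared randomness, remains open.

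## A Important Lemmas

Fix a state with mean function $f$. A *profile* is a joint action of which each player knows its own coordinate. To *measure* a profile at $(\eta,\delta)$ is to play it $\lceil2\eta^{-2}\log(2M/\delta)\rceil$ times. With probability at least $1-\delta$, all $M$ empirical means are then accurate to $\eta$. Throughout, $\eta\le1$ and $\delta\le1/2$.

**Lemma 5** *Suppose each player holds a bit, and the profiles $u,v$ satisfy $f(v)-f(u)\ge16\eta$. There is a procedure of fixed length $O(\eta^{-2}\log M\log^2(1/\delta))$ after which, with probability at least $1-\delta$, all players hold the same bit, and this bit is one of the inputs.*

**Proof:** Let $L=\lceil\log_2(2/\delta)\rceil$, and take all measurements at $(\eta,\delta/(2L+4))$. First measure $u$ and $v$. Then repeat the following $L$ times. Measure the profile $z$ in which player $i$ plays $v_i$ if its bit is 1 and $u_i$ otherwise. Draw a shared uniform $\theta\in[1/4,3/4]$. Player $i$ sets its bit to 1 exactly when
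$$\hat f_i(z)>(1-\theta)\hat f_i(u)+\theta\hat f_i(v).$$

In each repetition, with conditional probability at least $1/2$, the value $f(z)$ is more than $2\eta$ from $(1-\theta)f(u)+\theta f(v)$. Accurate measurements then make the bits equal. They also preserve equal bits, because the threshold is at least $4\eta$ from both $f(u)$ and $f(v)$. The failure probability is at most $2^{-L}+\delta/2\le\delta$. $\square$

In an *$(\epsilon,\delta)$-match* between an incumbent $u$ and a challenger $v$, put $\eta=\epsilon/24$ and measure both at $(\eta,\delta/4)$. Player $i$ votes 1 if its estimate $d_i$ of $D=f(v)-f(u)$ exceeds $22\eta$. With accurate measurements, all votes are 1 if $D>\epsilon$, and all are 0 if $D\le20\eta$. The votes are then reconciled. Player $i$'s coordinate of the *winner* is $v_i$ if its final bit is 1, and $u_i$ otherwise.

**Lemma 6** *A match can be run in a fixed number $O(\epsilon^{-2}\log M\log^2(1/\delta))$ of rounds so that, with probability at least $1-\delta$, the final bits are equal, are 1 if $D>\epsilon$, and are 0 if $D<2\epsilon/3$.*

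**Proof:** Apply Lemma 5 to the votes, using $(u,v)$ and $(\eta,\delta/2)$. A player with $d_i\le18\eta$ takes part but outputs 0 regardless. Assume the measurements are accurate. If $D<16\eta$, everyone outputs 0. Otherwise Lemma 5 applies. If in that case someone has $d_i\le18\eta$, then $D\le20\eta$ and all votes were 0, so the override changes nothing. $\square$

Extend $G:\{0,1\}^M\to[0,1]$ multilinearly to $[0,1]^M$, and put $F(p)=G(p,\dots,p)$.

**Lemma 7** *If $p_1,\dots,p_M\in[0,1]$ are i.i.d. with mean $p\in(0,1)$, then $G(p_1,\dots,p_M)$ has mean $F(p)$ and variance at most $\beta=\operatorname{Var}(p_1)/(p(1-p))$.*

**Proof:** Write $G(x)=\sum_S\hat G_S\prod_{i\in S}\frac{x_i-p}{\sqrt{p(1-p)}}$. Parseval's identity gives $\sum_S\hat G_S^2\le1$. The mean is $\hat G_\emptyset=F(p)$, the variance is $\sum_{S\ne\emptyset}\hat G_S^2\beta^{|S|}$, and $\beta\le1$. $\square$

In the next two lemmas $M$ is large and $J=\log\log M$. Fix a random variable $Z$ with a smooth density supported on $[1/2,1]$ and positive in its interior.

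**Lemma 8** *Suppose $G(0,\dots,0)=0$ and $G(1,\dots,1)=1$. After possibly replacing $G(x)$ by $1-G(1-x)$, there is $\Lambda\in[1,4\log M]$ such that $H(y)=\mathbb EF(e^{y-\Lambda Z})$ satisfies*
$$H'(0)=\Omega\big(1/(\lambda J^2)\big),\qquad 0.99\le H'(y)/H'(0)\le1.01\quad\text{for }-2\lambda\le y\le0.$$
*Here $\lambda=\kappa\Lambda/J$ for a small absolute constant $\kappa>0$.*

**Proof:** After the replacement we may assume $\int_{0.45}^{0.55}F\ge0.05$. Put $h(\Lambda)=\mathbb E[F(e^{-\Lambda Z})/Z]$. Then $h(1)=\Omega(1)$, while $F(p)\le Mp$ gives $h(4\log M)\le2/M$. Since $-h'(\Lambda)=H'(0)$, some $\Lambda$ in the interval has $H'(0)=\Omega(1/(\Lambda J))$. Finally, $H$ is a bounded function convolved with a smooth density at scale $\Lambda$. Hence $|H''|=O(\Lambda^{-2})$, and a small $\kappa$ suffices. $\square$

**Lemma 9** *For integers $\ell,\rho$ with $8\le\ell/\rho\le(\log M)^3$, there is a code $X:\{0,1\}^\ell\to\{\pm1\}^d$, with $\rho\le d=O(\rho J)$, such that distinct words within Hamming distance $8\rho$ have images differing in at least $d/4$ places.*

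**Proof:** Assign images greedily. A word has at most $(e\ell/8\rho)^{8\rho}=e^{O(\rho J)}$ neighbours, and each excludes at most an $e^{-d/8}$ fraction of the images. $\square$

## B Regret bound of `Multiple-K-Knockout`

We prove Theorem 1. Consider an epoch of $n$ visits. Let $R=\max f-\min f$, $\operatorname{gap}(u)=\max f-f(u)$ and $\delta_j=4^{-j-3}$. We show that the epoch has expected regret $O(n\epsilon_0)$, which is trivial if $\epsilon_0\ge1$. Cutting the procedure short can only decrease its regret.

An *$(\epsilon,\delta)$-tournament* pads its list to a power of two with duplicates. It then plays a knockout whose level $\ell\ge1$ uses $(\epsilon/(2\ell^2),\delta2^{-\ell})$-matches. Level $\ell$ has at most $2C/2^\ell$ matches, so with Lemma 6 the length is a fixed number $O(C\epsilon^{-2}\log M\log^2(1/\delta))$.

The champion is within $\epsilon$ of the best entry unless a match on the path from that entry to the root fails. This has probability at most $\delta$. A failure elsewhere still produces a profile and does not disturb the schedule.

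**Finding the line.** Start at the least $j$ with $\epsilon_j\ge1$. Stage $j$ obtains $v$ from an $(\epsilon_j/8,\delta_j)$-tournament among the $C$ best arms. It obtains $u$ in the same way from the $C$ worst arms, with rewards negated. It then runs an $(\epsilon_j/4,\delta_j)$-match between $u$ and $v$, and the search stops if the bit is 1.

In the absence of failures, $R\le\epsilon_j$ at the start of stage $j$. Indeed, $f(v)-f(u)\ge R-\epsilon_j/4$, so a bit 0 implies $R\le\epsilon_j/2$. A bit 1 implies $f(v)-f(u)\ge\epsilon_j/6$.

Stage $j$ lasts $O(n(j+1)^24^{-j})$ rounds, each costing at most $\epsilon_j$. A first failure in it has probability at most $3\delta_j$ and costs at most $n\epsilon_j$. Both contributions sum to $O(n\epsilon_0)$. If there is no failure and no line is found, then $R\le\epsilon_0$ and we are done.

**Using the line.** Now $R\le\epsilon_k$, and the line's means differ by at least $\epsilon_k/6$. Stage $j\le k$ holds an $(\epsilon_j,\delta_j)$-tournament. Each entry then plays an $(\epsilon_j,\delta_j)$-match as incumbent against the champion.

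Votes are now reconciled by Lemma 5 on the line, with accuracy $\epsilon_k/96$. The failure probability is $\delta'=\delta_k2^{-\ell}$ at tournament level $\ell$, and $\delta'=\delta_k$ in the other matches. If reconciliation succeeds, the winner is one of the two contestants, even when their measurements are inaccurate. Hence an $(\epsilon,\delta)$-match with incumbent $p$ and challenger $q$ satisfies, given the past,
$$\mathbb E\operatorname{gap}(\text{winner})\le\min\{\operatorname{gap}(p),\operatorname{gap}(q)+\epsilon\}+\delta\big(\operatorname{gap}(p)+\operatorname{gap}(q)\big)+\delta'R.\tag{1}$$

At the start of stage $j$, let $x_j$ be the largest expected gap of an entry. Let $y_j$ be the expected gap in the position that initially held the true cluster's best arm. We claim that
$$x_j\le8\epsilon_j,\qquad y_j\le\sum_{i>j}20\delta_i\epsilon_i\le\epsilon_0.$$
This holds for $j=k$. Assume it for $j$, and note that $\delta_kR\le\delta_j\epsilon_j$. Applying (1) level by level, every profile in the tournament has expected gap at most $e^{2\delta_j}(x_j+\delta_kR)\le9.5\epsilon_j$. Applying (1) along the path from the distinguished position, the champion has expected gap at most $y_j+\epsilon_j+20\delta_j\epsilon_j$. One more application gives
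$$x_{j-1}\le y_j+2\epsilon_j+40\delta_j\epsilon_j\le4\epsilon_j,\qquad y_{j-1}\le y_j+20\delta_j\epsilon_j.$$
This proves the claim, and shows that the final entries have expected gap at most $4\epsilon_0$.

Measurements of contestants in stage $j$ therefore cost $O(n\epsilon_0(j+1)^22^{-j})$ in expectation. All reconciliations together cost $O(n\epsilon_0(k+1)^32^{-k})$. The total is $O(n\epsilon_0)=O(\sqrt{Cn\log M})$.

**Summing over states.** Let $N_b$ be the number of visits to $b$. The epoch of length $2^r$ starts exactly when $N_b\ge2^r$. It uses fresh randomness, and nature can only pause or truncate it. Thus
$$\mathcal R_T\le O(\sqrt{C\log M})\sum_{b,r}2^{r/2}\,\mathbb P(N_b\ge2^r)\le O(\sqrt{C\log M})\,\mathbb E\sum_b\sqrt{N_b},$$
and $\sum_b\sqrt{N_b}\le\sqrt{BT}$. $\square$

## C Lower bound for the adversarial nature

We prove Theorem 2 using the family of Example 3.1.1. Present $B'=\min\{B,T\}$ states for $n=\lfloor T/B'\rfloor$ consecutive rounds each, with independent uniform clusters. Put $S=\frac12\log M$ if $M$ exceeds a sufficiently large constant, and $S=0.09$ otherwise. Set
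$$h=\lceil3n/(2C)\rceil,\qquad\Delta=\min\{1,\sqrt{S/h}\}.$$

Fix a state. Condition on all earlier rounds and on all the players' random numbers. The state's cluster $c$ is still uniform, and each player's action is a deterministic function of its own new rewards. Call a round a *hit* if everyone plays $c$. Modify the game so that all means become 0 after the $h$th hit.

Fix a round $t$. Let $E_{i,c}$ be the set of reward histories on which player $i$ plays $c$ in that round. Let $\gamma_{i,c}$ be its standard Gaussian measure, so that $\sum_c\gamma_{i,c}=1$. Consider a controller who adaptively chooses player $i$'s means in $\{0,\Delta\}$, using $\Delta$ at most $h$ times. Let $V_{i,c}$ be the largest probability of $E_{i,c}$ that it can achieve.

In the modified game, the next mean is determined by the joint past and is a permitted move in each of the $M$ control problems. The next noises are independent. The product of the $M$ value functions is therefore a supermartingale, and
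$$\mathbb P_c(\text{hit at }t)\le\prod_iV_{i,c}\le\frac1M\sum_iV_{i,c}^M.\tag{2}$$

A controlled law with means $g_s$ has likelihood ratio $\mathcal L=\exp\sum_s(g_sY_s-g_s^2/2)$ with respect to pure noise, where $\sum_sg_s^2\le S$. Under pure noise, both $\mathbb E\mathcal L^2$ and $\mathbb E\mathcal L^{-1}$ are therefore at most $e^S$. Cauchy–Schwarz gives
$$V_{i,c}^2\le e^S\gamma_{i,c},\qquad1-V_{i,c}\ge e^{-S}(1-\gamma_{i,c})^2.$$
For small $M$, the first inequality gives $\sum_cV_{i,c}^M\le e^{0.09}\le1.1$. For large $M$, at most one $c$ has $\gamma_{i,c}>1/2$, so
$$\sum_cV_{i,c}^M\le1+\sqrt M\Big(1-\frac1{4\sqrt M}\Big)^{M-2}\le1.1.$$

By (2), the expected number of hits is at most $1.1n/C$. With probability at least $1/4$ there are fewer than $h$ hits. In that event the modified and original games coincide, and at most $3n/4$ rounds are hits. Each state thus costs at least $\Delta n/16$, and $\mathcal R_T\ge\Delta T/32$. The theorem follows from $h\le\max\{1,3n/C\}$. $\square$

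## D Regret bound of `Multiple-K-Amplify`

We prove Theorem 3. Put
$$P=\log M,\qquad J=\log P,\qquad n=T/B,\qquad\epsilon=\sqrt{\log J/n}.$$
The target is average regret $O(n\epsilon)=O(\log J/\epsilon)$ per state. A quantity is *negligible* if it is $e^{-\Omega(J^2)}$. All union bounds over negligible events below have $P^{O(1)}$ terms.

Split the states into groups of size between $P^{100}$ and $3P^{100}$, and treat each group separately. From now on $B$ is the size of one group and $\sigma\in\{0,1\}^B$ is its cluster assignment. At any time, each state has at most $n$ further visits in expectation. Also $B\log B\le1/\epsilon$.

### D.1 Reductions

Let $R_c$ be the range of $\mu_c$. Put $R=\max_cR_c$, $\bar R=\max\{R,\epsilon P^2\}$ and $\Delta=\max_c(\mu_c(\star_c)-\mu_c(\star_{1-c}))$. If $\Delta\le\epsilon$, always play $\star_0$. Assume from now on that $\Delta>\epsilon$.

One of $\star_0,\star_1$ has means differing by at least $\Delta/2$ between the clusters. By playing it, each player obtains a *copy* of $\sigma$ in which every bit is flipped independently with probability $\delta$. Extra private flips make this probability exact. A copy costs $O(\log(1/\delta)/\Delta+\log B)$ per state, including the wait for arrivals.

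Suppose some joint action has means differing by at least $\bar R/4$. Playing it $O(\bar R^{-2}\log(M\bar R/\epsilon))$ times at a state lets all players identify the cluster, except with probability $\epsilon/\bar R$. This costs $O(1/\epsilon+n\epsilon)$ and finishes the proof. So assume there is no such action. All means then lie in an interval of length $2\bar R$.

Call the family *loud* if $R\ge\epsilon P^2$. In a loud family, the worst and best arms of a cluster of range $R$ form a line with difference at least $R/2$ in both clusters. Before committing, the players reconcile their guesses at each state by Lemma 5 on this line, with failure probability $\epsilon/R$. This costs $O(1/\epsilon+n\epsilon)$ per state, and afterwards wrong guesses cost only $\Delta$ per visit. If $\Delta\ge\epsilon P^2$, the family is loud, and one copy with $\delta=\epsilon/(M\Delta)$ finishes the proof.

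We are left with $\epsilon<\Delta<\epsilon P^2$. Whether or not the family is loud, arbitrary guesses now cost at most $\epsilon P^2$ per visit. Set
$$\Gamma=\lceil\max\{J^{20},\Delta/\epsilon\}\rceil,\qquad\delta=\Gamma^{-4}.$$
Give each player six independent copies, at cost $O(\log J/\epsilon)$ per state. It suffices to prove the following claim.

**Claim.** *At expected cost $O(Bn\epsilon)$, and with failure probability $O(P^{-2})$, all players can obtain the same word within Hamming distance $7B/\Gamma$ of $\sigma$.*

Committing to that word costs at most $7Bn\Delta/\Gamma\le7Bn\epsilon$.

Let $\alpha_c$ be the fraction of states in cluster $c$. By Hoeffding's inequality, the first copy gives every player these fractions to accuracy $P^{-40}$, except with negligible probability. Each player rounds to a grid of mesh $P^{-20}$ with a shared random offset. All obtain the same $\bar\alpha_c=\alpha_c\pm2P^{-20}$, except with probability $O(P^{-20})$.

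Fix $c$ maximizing $\bar\alpha_cR_c$. Let $A=R/5$ if the family is loud, and $A=\bar\alpha_cR_c$ otherwise. Then $A\le\bar\alpha_cR_c$, and a uniformly random state has expected range $O(A+\epsilon)$. If $A\le\epsilon$, any play meets the regret target and the claim is not needed. Otherwise $\bar R\le P^2A$ and $\bar\alpha_c\ge P^{-2}$.

A disagreement about $\bar\alpha$ is harmless. In a family that is not loud, every later round costs at most $\epsilon P^2$. In a loud family $A$ is fixed, and we pad the protocol below to a fixed number of calls, so the final reconciliation stays synchronized.

### D.2 Calls and broadcasts

Let $u,v$ be the worst and best arms of cluster $c$. For $x\in\{0,1\}^M$, let $a(x)$ use $v_i$ where $x_i=1$ and $u_i$ elsewhere. Put $G(x)=(\mu_c(a(x))-\mu_c(u))/R_c$, and take $\Lambda,\lambda,H$ from Lemma 8. If that lemma replaces $G$, exchange the two actions in the play below and subtract each reading from 1.

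Assign every state to one of $N=\lceil2J^2\rceil$ *lanes* using shared randomness. Except with negligible probability, each lane contains $(\bar\alpha_c\pm3P^{-20})B/N$ states of cluster $c$.

In a *call*, player $i$ submits a number $\xi_i\in[0,1]$. In each round of the call it plays $v_i$ with probability $\xi_ie^{-\Lambda Z}$ and $u_i$ otherwise, using a fresh shared $Z$. The *value* of the call is $\mathbb E_ZG(e^{-\Lambda Z}\xi)$.

The call lasts until every state has had $r=\lceil4N^2/(BA^2)+\log B\rceil$ visits. Its expected length is $O(Br)$, so by Wald's identity its expected regret is
$$O(BrA)=O(J^4/\epsilon).\tag{3}$$

From its second copy $\hat\sigma$, a player forms $\omega_b=(1\{\hat\sigma_b=c\}-\delta)/(1-2\delta)$. Then $|\omega_b|\le2$ and $\mathbb E\omega_b=1\{\sigma_b=c\}$. Its *reading* of a call through a lane is
$$\frac N{B\bar\alpha_cR_c}\sum_{b\text{ in the lane}}\omega_b\big(\bar Y_b-\mu_c(u)\big),$$
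where $\bar Y_b$ averages its first $r$ rewards at $b$ during the call. The Gaussian part has conditional variance at most 1, and the player adds private noise to make it standard.

Suppose this player's data from the lane have not yet influenced play. Given the submissions, the rest of the reading is a sum of independent terms of size $O(NP^2/B)$, whose mean is the value up to $O(P^{-18})$. By Hoeffding's inequality,
$$\text{reading}=\text{value}+\text{standard Gaussian}\pm P^{-10},\tag{4}$$
except for a *fault* of probability at most $M^{-10}$.

**Independence.** At each step we condition on the *history*. It consists of $\sigma$, the arrivals, and all shared and private data that have influenced play. A player's copy, or its data from a lane, is *fresh* until it influences play. Given the history, fresh data keep their original law and are i.i.d. across players. Every step below computes its submissions from fresh data, for all blocks and trials at once.

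By Markov's inequality, outside a negligible event, each player's conditional probability of any fault is at most $M^{-4}$ at every step. Since $\lambda=o(\log M)$, this is much smaller than every error probability and mass with which it is compared below.

If the submissions are i.i.d. in $[e^{-\lambda},1]$, Lemma 7 shows that the value has
$$\text{mean }H(\log\mathbb E\xi)\quad\text{and variance at most }3e^{-\Lambda/4}\operatorname{Var}\xi.\tag{5}$$

**Broadcasts.** Each player holds a word $w$ and a weight $W\in[0,1]$. Fix a code $X$ from Lemma 9 and a *depth* $m$ with $\min\{1,\lambda\}\le m\le\lambda$. For every $k\le d$ and $s=\pm1$, make a call with
$$\xi=\max\big\{e^{-\lambda},\,We^{-m1\{X_k(w)\ne s\}}\big\}.$$
The *signal* $y\in\mathbb R^d$ has coordinates $y_k=(\text{value}_{k,+}-\text{value}_{k,-})/(mH'(0))$.

Let $\|\cdot\|$ be the root-mean-square norm. Codewords separated by Lemma 9 are at distance at least 1 in this norm. Unless stated otherwise, each call is repeated $O(\lambda^2J^4/m^2)$ times. By (4) and a chi-squared tail bound, a lane then gives an estimate $\hat y$ with $\|\hat y-y\|\le0.1$, except with probability $e^{-d}+M^{-4}$.

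Suppose $W\equiv1$, and the words are i.i.d. and equal to $w^*$ except with probability $\chi$, where $\chi e^m\le m/100$. The two mean submissions lie in $[1-\chi,1]$ and $[e^{-m},e^{-m}+\chi]$, and $\operatorname{Var}\xi\le\chi$. Lemma 8 and (5) give $\|\mathbb Ey-X(w^*)\|\le0.04$, and Markov's inequality gives
$$\mathbb P\big(\|y-X(w^*)\|>0.1\big)=O(\chi\lambda^2J^4/m^2).\tag{6}$$

### D.3 Proposals

Put $\rho=\lceil\lambda+J^2\rceil$ and $\eta=e^{-\rho}$. Split the group into blocks of lengths $\ell\in[\Gamma\rho,2\Gamma\rho]$, and use Lemma 9 with $(\ell,\rho)$. Let $x$ be the restriction of $\sigma$ to a block. A copy is farther than $\rho$ from $x$ with probability at most $(e\delta\ell/\rho)^\rho\le\eta$.

A signal $y$ is *good* if $\|y-X(w^*)\|\le0.1$ for some $w^*$ within distance $\rho$ of $x$. Each player takes its third copy on the block as its word.

**Case $\lambda\le J^3$.** The block has one trial, a broadcast with $W=1$ at depth $\min\{1,\lambda\}$. By (6) with $\chi\le\delta\ell$, it fails to be good with probability $O(\Gamma^{-3}J^{13})\le1/\Gamma$. These events are independent across blocks. A block uses $O(\rho J^{11})$ calls.

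**Case $\lambda>J^3$.** The block has $\lceil J^2\rceil$ trials, each consisting of isolation followed by amplification. Here $\ell\le4\Gamma\lambda$.

*Isolation.* Let $\pi$ be the law of a player's word, $S=\sum_w\sqrt{\pi(w)}$ and $\tilde\pi=\sqrt\pi/S$. Then $1\le S\le e^{\ell\sqrt\delta}=e^{o(\lambda)}$, and $\tilde\pi$ is the law of a copy with error rate at most $\sqrt\delta$. Let $\mathcal N$ be the set of words within distance $2\ell\sqrt\delta\le\rho$ of $x$. It has $\tilde\pi$-mass at least $1/2$, and each of its words has $\pi(w)\ge e^{-o(\lambda)}$.

Draw shared independent uniforms $U_w\in[0,1]$, afresh for each trial. A player with word $w$ starts with weight $\min\{1,\tau/U_w^2\}$, where $\tau=e^{-\lambda/10}$. The *mass* of a word is its probability times its expected weight. Initially the mass of $w$ is $\min\{\pi(w),\tau S^2V_w\}$, where $V_w=\tilde\pi(w)^2/U_w^2$.

Since $\mathbb P(V_w>z)=\min\{1,\tilde\pi(w)/\sqrt z\}$, we have $\mathbb E\sum_w\min\{V_w,16\}\le8$. Thus $\mathbb P(\sum_wV_w>16)\le1/2$. The events
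$$\Big\{V_w\ge10^4,\ \sum_{w'\ne w}V_{w'}\le16\Big\},\qquad w\in\mathcal N,$$
are disjoint and have probabilities at least $\tilde\pi(w)/200$. So with probability at least $1/400$, some $w^*\in\mathcal N$ has mass at least $\tau$, and all other words together have at most $0.0016$ times its mass. Assume this happens.

*Amplification.* Let $q=\lambda/J^2$, and let $L\le2J$ be the largest integer with $2^{L-1}\le q$. Each player privately draws one uniform label in $[L]$, used for all blocks and trials. Level $j$ is a broadcast at depth $m=2^{j-1}$. Players with label $j$ use their current weights, players with larger labels use $W=0$, and players with smaller labels submit $\xi=0$.

After level $j<L$, each player with a larger label uses the first lane to estimate $\frac md\sum_kX_k(w)y_k$, with Gaussian noise of variance exactly $q$. By (4), the level needs $O(d+\lambda J^6)$ calls for this, and the remaining error is $o(1)$. The player sets its weight permanently to 0 unless the estimate is at least $10q$. Its third copy and first lane stay fresh until its own level.

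We show by induction that, except with negligible probability, every level satisfies
$$0.9\le X_k(w^*)y_k\le1.1\quad\text{for all }k.\tag{7}$$

Suppose (7) holds at an earlier level of depth $m'$. Apart from its Gaussian noise, the estimate is at least $0.89m'$ for $w^*$. It is at most $0.61m'$ for any other word within $\rho$ of $x$, because at least a quarter of the code coordinates differ. The Gaussian tail satisfies $\bar\Phi(a+z)\le e^{-az}\bar\Phi(a)$ for $a,z\ge0$. Take $a=(10q-0.89m')/\sqrt q\ge9\sqrt q$ and $z=0.28m'/\sqrt q$. Then $w^*$ survives with probability at least $\bar\Phi(a)\ge e^{-60q}$, and each rival survives with probability at most $e^{-2m'}\bar\Phi(a)$.

A waiting player's Gaussian noises are independent across levels and of its word, and the earlier depths sum to $m-1$. Up to the additive fault term, at depth $m$ the mass $\nu$ of $w^*$ is therefore at least $\tau e^{-60qL}\ge e^{-\lambda/5}$. Its rivals within $\rho$ of $x$ have total mass at most $0.0016e^{-2(m-1)}\nu$. More distant words have total mass at most $\eta$.

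Among players with labels at least $j$, these masses are multiplied by $1/(L-j+1)$, the probability of having label $j$. Put $\nu'=\nu/(L-j+1)$. The other words, the faults and the floor $e^{-\lambda}$ together contribute at most $0.01e^{-m}\nu'$. Hence the two mean submissions in coordinate $k$ satisfy
$$\mathbb E\xi\in[\nu',1.01\nu']\ \text{ for }s=X_k(w^*),\qquad\mathbb E\xi\in[e^{-m}\nu',1.01e^{-m}\nu']\ \text{ for }s=-X_k(w^*).\tag{8}$$

It remains to account for the silent set $I$ of players with labels below $j$. Define $F_I$ and $H_I$ as before, with the coordinates in $I$ fixed to 0. Given the history, (5) holds with $H_I$ in place of $H$, and the variance is negligible because $\Lambda>J^3$.

Let $\beta=(L-j+1)/L$. Lemma 7, applied to $p_i=e^{-z}1\{i\notin I\}$, gives $\mathbb E|F_I(e^{-z})-F(\beta e^{-z})|=O(e^{-z/2})$ for $z\ge\Lambda/2$. Since $\Lambda Z$ has bounded density,
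$$\sup_{a\le0}|H_I(a)-H(a+\log\beta)|\le O(1)\int_{\Lambda/2}^\infty|F_I(e^{-z})-F(\beta e^{-z})|\,dz.$$
The right side has expectation $O(e^{-\Lambda/4})$, so it is negligible outside a negligible event. The bound is uniform in $a$, so it applies even though the masses depend on $I$. All relevant arguments of $H$ lie in $[-2\lambda,0]$, and (8) with Lemma 8 now gives (7).

The signal of the trial is that of level $L$, which is good by (7). Its depth exceeds $q/2$, so it uses $O(\rho J^9)$ calls. Thus a block uses $O(\rho J^{11})$ calls and has a good trial except with negligible probability.

In both cases, except with negligible probability, at most a $2/\Gamma$ fraction of the blocks lack a good trial. In the first case this follows from a Chernoff bound.

### D.4 Polls and final agreement

Call a signal *usable* if $\|y-X(w)\|\le0.3$ for some $w$ within $3\rho$ of $x$. Such a word is unique. For a given fresh copy and lane, call a player *typical* if its copy is within $\rho$ of $x$ and $\|\hat y-y\|\le0.1$. A player is atypical with probability at most $3\eta$.

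To *decode*, a player looks for a word within $4\rho$ of its copy whose codeword is within $0.4$ of $\hat y$. Lemma 9 allows at most one such word. A typical player therefore decodes a usable signal to its word.

Using its fourth copy and a fresh lane, each player votes 1 on a trial if some word within $2\rho$ of its copy has codeword within $0.2$ of $\hat y$. Typical players vote 1 on good trials and 0 on unusable ones. Say that the votes are *settled* on a bit if each differs from it with conditional probability at most $3\eta$.

For each trial, repeat the following poll $\lceil J^2\rceil$ times. Players submit 1 for a vote of 1, and $e^{-\lambda}$ for a vote of 0. Rescale the value so that $H(-\lambda)$ becomes 0 and $H(0)$ becomes 1. Since $H(0)-H(-\lambda)=\Omega(J^{-2})$, a total of $O(\rho J^4)$ repeated calls lets a fresh lane read this value to accuracy $0.05$, except with probability $2\eta$. Draw a shared uniform threshold in $[1/4,3/4]$. A player's new vote is 1 if its reading exceeds the threshold.

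With conditional probability at least $0.8$, the threshold is more than $0.05$ from the value, and the new votes are settled. Votes that were already settled remain settled on the same bit, except with negligible probability. This follows from (5), because $\eta e^\lambda\le e^{-J^2}$ and $\lambda=\Omega(1/J)$.

Outside a negligible event, all polls therefore end settled. Call a trial *accepted* if its poll ends settled on 1. Good trials are accepted, and accepted trials are usable. The polls use $O(\rho J^8)$ calls per block.

Define $\bar w\in\{0,1\}^B$ on each block as the word of its first accepted trial, or as zeros if there is none. This word is determined by the history. Its distance from $\sigma$ is at most $3B/\Gamma$ on blocks with an accepted trial, and at most $4B/\Gamma$ on the others.

Using its final votes, its fifth copy and a fresh lane, each player reconstructs $\bar w$ except with probability $\chi=P^{O(1)}\eta$. The reconstructions are conditionally i.i.d. Broadcast them with $W=1$ at depth $\lambda$, using Lemma 9 with length $B$ and radius $\rho'=\lceil7B/\Gamma\rceil$. This takes $O(BJ^5/\Gamma)$ calls. By (6), the signal is within $0.1$ of $X(\bar w)$ except with negligible probability.

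Everyone decodes this signal with radius $\rho'$, using the sixth copy and a last fresh lane. A player is atypical with probability at most $2e^{-\rho'}+M^{-4}\le M^{-2}$. By a union bound, all $M$ players obtain $\bar w$ except with negligible probability.

We have used $\lceil J^2\rceil+4\le N$ lanes and $O(BJ^{11}/\Gamma)$ calls. By (3), the calls cost $O(BJ^{15}/(\Gamma\epsilon))=O(B/\epsilon)$. This proves the claim and Theorem 3. $\square$

## E Lower bound for the stochastic nature

We prove Theorem 4. Label both actions and clusters by $\pm1$. Put
$$\ell(x)=\log(1+\log(1/x)),\qquad x_0=M^{-1/5},\qquad L=\ell(x_0),\qquad\varphi(x)=\ell(\max\{x,x_0\})/L.$$
Let $s=(\log L)/100$ and $\Delta=\sqrt{sB/T}\le1$. Cluster $c$ pays $\Delta\varphi(x)$ when a fraction $x$ of the players do not play $c$. Draw the assignment $\sigma\in\{\pm1\}^B$ uniformly. Condition for now on the shared randomness and the arrival sequence.

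Let $x_t^\pm$ be the fraction not playing $\pm1$ in round $t$, and put
$$m_t=\tfrac12\big(\varphi(x_t^+)+\varphi(x_t^-)\big),\qquad u_t=\tfrac12\big(\varphi(x_t^+)-\varphi(x_t^-)\big).$$
The mean reward is $g_t=\Delta(m_t+\sigma_{b_t}u_t)$, while the optimum is $\Delta$. We have $|u_t|\le1/2$. Also $m_t\le1/2+1/L$, because one of the two fractions is at least $1/2$. It remains to bound $\sum_t\mathbb E[\sigma_{b_t}u_t]$.

**An observer can predict the team.** Let $h_t^\pm(z)\in[0,1]$ be the probability of not playing $\pm1$ after reward history $z$, averaged over the players. For a fixed sequence $g$, put $p_t^\pm(g)=\mathbb Eh_t^\pm(g_{<t}+N)$, with $N$ standard Gaussian.

If the means were fixed to $g$, the players would act independently. There are at most $(M+1)^T$ possible sequences, and $T\le\sqrt M$. Hoeffding's inequality and a union bound over these sequences show that, except with probability $1/M$, the realized sequence satisfies $|x_t^\pm-p_t^\pm(g)|\le x_0$ for all $t$. On this event, $|\varphi(x_t^\pm)-\varphi(p_t^\pm(g))|\le1/L$.

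Give an observer $Y=g+N'/\sqrt2$, where $N'$ is standard Gaussian and independent of the game. The observer computes $\psi_t^\pm=\mathbb E_{N''}h_t^\pm(Y_{<t}+N''/\sqrt2)$, with $N''$ another standard Gaussian.

We use reverse hypercontractivity (Borell, 1982). For $h\ge0$ and exponents $b<a<1$, the Gaussian noise operator with correlation $\varrho$ satisfies $\|T_\varrho h\|_b\ge\|h\|_a$ whenever $\varrho^2\le(1-a)/(1-b)$. Take $\varrho^2=1/2$, $a=1/4$ and $b=-1/2$. Given $g$, and dropping indices, we obtain
$$\mathbb E\psi=p,\qquad\mathbb E\psi^{-1/2}\le p^{-2}.$$
(If $p=0$, then $\psi=0$ almost surely.) With probability at least $1-2e^{-z}$ we thus have $p^4e^{-2z}\le\psi\le pe^z$, which implies $|\ell(\psi)-\ell(p)|\le\log(4+2z)$. Replacing $x_t^\pm$ by $\psi_t^\pm$ in the definitions of $m_t,u_t$ gives functions $\hat m_t,\hat u_t$ of $Y_{<t}$ with $|\hat u_t|\le1/2$ and
$$\mathbb E(m_t-\hat m_t)^2+\mathbb E(u_t-\hat u_t)^2=O(L^{-2}).\tag{9}$$

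**The observer learns little from the team.** We construct $Y$ recursively from independent standard Gaussians $N_t^1,N_t^2,N_t^3$:
$$O_t=\Delta\sigma_{b_t}+N_t^1,\qquad r_t=g_t-\Delta(\hat m_t+\sigma_{b_t}\hat u_t)+N_t^2/2,$$
$$Y_t=\Delta\hat m_t+\hat u_tO_t+r_t+\sqrt{1/4-\hat u_t^2}\,N_t^3.$$
Given the game and the earlier steps, $Y_t-g_t$ is centred Gaussian with variance $1/2$. So this $Y$ has the required law.

Call a state *light* if it has at most $100T/B$ visits. For a light state $b$, the laws of $(O_t:b_t=b)$ under $\sigma_b=1$ and $\sigma_b=-1$ overlap in mass at least
$$\theta=2\bar\Phi(10\sqrt s)=\Omega(L^{-0.6}).$$
We can therefore generate $O$ as follows. Each light state is *hidden* with probability $\theta$, independently of the other states, of $\sigma$ and of the game. A hidden state's part of $O$ comes from a law that does not depend on $\sigma_b$. The other parts come from the appropriate residual laws.

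Let $\mathcal Z$ consist of the hidden set, $O$ and $N^3$. Given $\mathcal Z$, the coordinates of $\sigma$ are independent and the hidden ones are uniform. Comparing $r$ with pure noise by the chain rule for relative entropy, and using (9), gives
$$I(\sigma;r\mid\mathcal Z)\le2\sum_t\mathbb E\big(g_t-\Delta(\hat m_t+\sigma_{b_t}\hat u_t)\big)^2=O(Bs/L^2).$$
Mutual information is superadditive over independent coordinates. With Pinsker's inequality this yields
$$\mathbb E\sum_{b\text{ hidden}}\mathbb E[\sigma_b\mid r,\mathcal Z]^2=O(Bs/L^2).\tag{10}$$

**Bounding the regret.** The hidden set is independent of the game, and $\hat u_t$ is a function of $(r,\mathcal Z)$. By (9), (10) and Cauchy–Schwarz,
$$\theta\sum_{t:\,b_t\text{ light}}\mathbb E[\sigma_{b_t}u_t]=\mathbb E\sum_{t:\,b_t\text{ hidden}}\sigma_{b_t}u_t\le O(T/L)+\frac{50T}B\,\mathbb E\sum_{b\text{ hidden}}\big|\mathbb E[\sigma_b\mid r,\mathcal Z]\big|=O(T\sqrt s/L).$$
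Dividing by $\theta$, the light states contribute $o(T)$, uniformly in the conditioning.

Now average over the arrivals, and let $n=T/B\ge1$. The expected number of rounds on states that are not light is at most $B(n^2+n)/(100n)\le T/50$. Therefore
$$\mathcal R_T\ge\Delta T\big(\tfrac12-\tfrac1{100}-o(1)\big)=\Omega\big(\sqrt{BT\log\log\log M}\big).\qquad\square$$
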